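# SHORT PROOFS OF THE INSTANCE LAW FOR WORST-CASE SENSITIVITY CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the instance law in *Sharp Certificates for Worst-Case Controlled Cost Sensitivity* (Anonymous, 2026). For a Lipschitz contrast $\Delta$ below a tolerance $\tau$ on $[-1,1]^d$, that law compares a cap-packing functional, the cost of a doubling tree, and the integral $\int(\tau-|\Delta|)^{-(d+2)}$. One inequality, valid whenever a cell is selected, yields both the resolution guarantee and the sample count of every cell. The cost of the tree is then charged to its final partition, with no level sets and no separate integral estimates for the root or the leaves. A smallest-first greedy packing replaces the Vitali covering lemma. All four parts of the law follow, for the same algorithm. The argument also removes two of the three terms in the tree constant, reducing its order from $8^d$ to $4^d$, and relaxes the slope condition from $L/16$ to any slope below $L$. The companion fixed-trace identification theorem follows by clipping a single function.

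## 1 INTRODUCTION

To certify that $M=\sup_z|\Delta(z)|$ is at most $\tau$, a procedure must exclude a hidden peak at every location. Where the margin is $m=\tau-|\Delta|$, about $m^{-2}$ noisy observations clear a cube of radius about $m/L$. This suggests a total cost of order $L^dJ$, where

$$J=\int_{[-1,1]^d}m(z)^{-(d+2)}\,dz .$$

Anonymous (2026), cited below as SC, makes this precise. Its Theorem 6 bounds the cost of a doubling tree in terms of $J$. It also compares $J$ in both directions with a packing functional $Q$ that bounds the cost of every valid procedure from below. That theorem is our main target. We also prove SC's other principal results, Theorems 1–2A and 4C–4D.

No result of SC is assumed. The outside tools are the Azuma–Hoeffding inequality, two elementary bounds on Bernoulli divergence, and the standard change of measure. Each is stated where it is used.

### 1.1 RELATION TO PRIOR PROOFS, THEOREM BY THEOREM

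**The tree bound: one estimate for all cells.** SC (Appendices G and R) treats three kinds of cell separately. Internal cells are counted depth by depth through sublevel sets of the margin. The root needs two cases and a layer-cake integral. The leaves need their own stopping estimate and volume count. A further argument proves resolution by following the cell of a maximizer through the run. Here resolution and all sample counts come from Eq. (5), and the only integration is over the disjoint cells of the final partition.

Related integral bounds for Lipschitz optimization begin in dimension one (Hansen et al., 1991). The multivariate proofs of Bachoc et al. (2021), de Montbrun & Gerchinovitz (2024) and Potfer & Perchet (2026) pass through packing numbers of dyadic gap layers. We avoid that step by combining two known ideas. The first is that a selected arm has a gap bounded by its confidence width (Auer et al., 2002; Kleinberg et al., 2008), which SC also uses. The second is to charge a final partition to an integral, known as continuous amortization (Burr et al., 2009; Burr et al., 2018, Theorem 5).

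**The packing bound: smallest balls first.** SC applies the $5r$ covering lemma and needs the margin to be nearly constant on each enlarged ball. Its slope bound $L/16$ serves this purpose. If the smallest balls are chosen first, the order of selection supplies the required lower bound on the margin. This greedy rule is classical for independent sets of disks (Marathe et al., 1995).

The closest other result is that of Zhao (2026), on certified maximization with Gaussian noise. It gives a query lower bound by the analogous integral for every slope below $L$, with better dependence on the slope than ours. Its proof averages over overlapping alternatives, so it does not produce the disjoint family needed to bound $Q$ from below. Its upper bound concerns a different algorithm and has a non-explicit constant. The alternatives in both papers are continuous versions of those of Magureanu et al. (2014).

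**Fixed-trace identification: one clipped envelope.** SC attains the upper endpoint by an envelope of McShane (1934) and Whitney (1934), the lower endpoint by clipping, and the remaining values by convexity and continuity. Clipping the envelope at a variable level does all three at once.

**Contributions.** The simplifications are in parts (a) and (b) of Theorem 3 and in the attainment step of Theorem 1. The concentration bounds, the change of measure, and parts (c) and (d) were already short. We follow SC for these and include them so that the proof is complete.

## 2 TARGET AND ACCESS MODEL

Each of $p$ candidates has an $L$-Lipschitz contrast $\Delta:\mathcal Z\to[-1,1]$, with $L>0$ known. Its sensitivity is $M=\sup|\Delta|$. A procedure reports SENSITIVE (asserting $M>\tau$), INSENSITIVE (asserting $M\le\tau$), or UNRESOLVED. Its spend $T$ is the number of observations taken for that candidate. Fix $\alpha\in(0,1)$ and $\tau,\gamma>0$ with $\tau+\gamma<1$.

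**Assumption 1 (fresh bounded observations).** The location $z$ and size of each batch are chosen from the past. Given the past, the observations in the batch are independent, lie in $[-1,1]$, and have mean $\Delta(z)$.

The *binary oracle* is the case of observations in $\{-1,1\}$.

Except in Theorem 1 and its corollary, $\mathcal Z=[-1,1]^d$ with the max norm $\|\cdot\|$. A *base* is a $\lambda L$-Lipschitz contrast $\Delta_0$, with $0\le\lambda\le1$, such that $\sup|\Delta_0|\le\tau-\gamma$. For a base, write

$$m(z)=\tau-|\Delta_0(z)|,\qquad h_z=m(z)+\gamma,\qquad \mu(E)=\int_E m^{-(d+2)},\qquad J=\mu(\mathcal Z).$$

Thus $\gamma\le m(z)\le1$ and $2\gamma\le h_z\le\min\{2m(z),1\}$. Put $v=1-(\tau+\gamma)^2$.

**Caps.** Let $s_z$ be the sign of $\Delta_0(z)$, with sign $+1$ at zero. The cap at $z$, its support, and its divergence are

$$\Delta^{(z)}(x)=s_z\max\{s_z\Delta_0(x),\ \tau+\gamma-L\|x-z\|\},$$

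$$S_z=\{\Delta^{(z)}\ne\Delta_0\},\qquad \kappa_z=\sup_{x\in S_z}\mathrm{kl}\Big(\tfrac{1+\Delta_0(x)}2\,\Big\|\,\tfrac{1+\Delta^{(z)}(x)}2\Big),$$

where kl is Bernoulli relative entropy. A cap is $L$-Lipschitz and has sensitivity exactly $\tau+\gamma$. A *cap packing* is a set of centres with pairwise disjoint supports. The functional $Q$ is the supremum of $\sum_z\kappa_z^{-1}$ over cap packings.

**The doubling tree.** Cells are the dyadic subcubes of $\mathcal Z$ of depth at most $D=\max\{0,\lceil\log_2(4L/\gamma)\rceil\}$. There are $H=\sum_{j=0}^D2^{dj}$ of them. A cell $I$ of depth $j$ has centre $z_I$, radius $2^{-j}$, and Lipschitz allowance $t_I=L2^{-j}$. The *leaves*, of depth $D$, are exactly the cells with $t_I\le\gamma/4$.

Choose positive integers $n_0,K$ such that

$$N_*:=2^{K-1}n_0\ge32\ell/\gamma^2,\qquad\text{where }\ \ell=\log(2pHK/\alpha).$$

Opening a cell takes $n_0$ observations at its centre. A cell with $N_I$ observations has sample mean $\bar Y_I$ and confidence radius $r_I=\sqrt{2\ell/N_I}$. In particular, $r_I\le\gamma/4$ when $N_I=N_*$. Define

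$$U(I)=\min\Big\{1,\ \min_{I'\text{ opened}}\Big[|\bar Y_{I'}|+r_{I'}+L\max_{x\in I}\|x-z_{I'}\|\Big]\Big\}.$$

Open the root, make it active, and repeat two steps.

1. *Check.* If some $|\bar Y_I|-r_I>\tau$, report SENSITIVE. Otherwise prune the active cells with $U(I)\le\tau$. Report INSENSITIVE if no active cell is left, and UNRESOLVED if some are left but all are frozen.
2. *Select* an unfrozen active cell $I$ with largest $U(I)$. If it is not a leaf and $r_I\le t_I$, *split* it: its $2^d$ children replace it as active cells and are opened. Otherwise *double* $N_I$ if $N_I<N_*$, and *freeze* $I$ if $N_I=N_*$.

This is SC's procedure. SC also prunes cells whose $U(I)$ is below the best lower confidence bound, but that bound is at most $\tau$ while the run continues. Checks may also be made between the openings of siblings; a child left unopened has $N_I=0$.

## 3 FIXED-TRACE AND ADAPTIVE CERTIFICATES

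**Theorem 1 (exact fixed-trace identification; SC, Theorem 2A).** Let $(\mathcal Z,\delta)$ be a compact metric space. Fix points $g_1,\dots,g_n$, with $n\ge1$, and intervals $[a_k,b_k]\subseteq[-1,1]$. Let $\mathcal F$ be the set of $L$-Lipschitz $f:\mathcal Z\to[-1,1]$ with $f(g_k)\in[a_k,b_k]$ for all $k$. Put

$$u(z)=\min\{1,\min_k[b_k+L\delta(z,g_k)]\},\qquad w(z)=\min\{1,\min_k[-a_k+L\delta(z,g_k)]\},$$

$$M_-=\max_k\operatorname{dist}(0,[a_k,b_k]),\qquad M_+=\max\{\max u,\max w\}.$$

Then $\mathcal F\neq\emptyset$ if and only if $a_j\le b_k+L\delta(g_j,g_k)$ for all $j,k$. In that case $\{\sup|f|:f\in\mathcal F\}=[M_-,M_+]$.

*Proof.* Every $f\in\mathcal F$ satisfies $-w\le f\le u$. Together with $f(g_j)\in[a_j,b_j]$, this gives the pairwise condition and $M_-\le\sup|f|\le M_+$. Conversely, the pairwise condition gives $a_j\le u(g_j)\le b_j$, so $u\in\mathcal F$.

Negating all intervals exchanges $u$ and $w$, so assume $M_+=\max u$. For $t\in[M_-,M_+]$, clip $u$ to $[-t,t]$. The result is $L$-Lipschitz and has sup norm exactly $t$. Each $[a_k,b_k]$ contains a point of $[-t,t]$, and clipping moves $u(g_k)$ toward that point without passing it. Hence the clipped function is in $\mathcal F$. □

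**Corollary 1 (simultaneous certificate; SC, Theorems 1 and 2).** Give each candidate a fixed grid, with $N$ points in total. At a grid point with $n_k$ observations, let $r_k=\sqrt{2\log(2N/\alpha)/n_k}$ and $[a_k,b_k]=[\bar Y_k-r_k,\bar Y_k+r_k]\cap[-1,1]$. With probability at least $1-\alpha$, every candidate has $\mathcal F\ne\emptyset$ and

$$\max_k(|\bar Y_k|-r_k)_+=M_-\le M\le M_+\le\min\{1,\max_k(|\bar Y_k|+r_k)+L\rho\}.$$

Here $L$ and the covering radius $\rho$ of the grid may depend on the candidate. For the exact zero trace, the identified set is $[0,\min\{L\rho,1\}]$.

*Proof.* The Azuma–Hoeffding inequality states that an average of $n$ martingale differences, each with conditional range of length at most 2, exceeds $r$ in absolute value with probability at most $2e^{-nr^2/2}$ (Hoeffding, 1963). By a union bound, each contrast lies in its class $\mathcal F$ with joint probability at least $1-\alpha$. Apply Theorem 1, and bound $u$ and $w$ using a nearest grid point. At the zero trace, $u=w=\min\{1,L\min_k\delta(\cdot,g_k)\}$. □

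**Theorem 2 (cap-packing lower bound; SC, Theorem 4C).** Under the binary oracle, suppose a procedure makes a wrong decisive report with probability at most $\alpha_{\rm err}$ on every contrast. Suppose it fails to resolve with probability at most $\alpha_{\rm abs}$ whenever $|M-\tau|\ge\gamma$. If $\epsilon=2\alpha_{\rm err}+\alpha_{\rm abs}<1/2$, then on every base

$$\mathbb E_0T\ge\log(1/(2\epsilon))\,Q .$$

The standard proof is in Appendix A. The main theorem uses the constants

$$A_d=\frac{2^{3d+10}}{2^{d+2}-1},\qquad B_{d,\lambda}=(2d+4)\Big(\frac8{1-\lambda}\Big)^d .$$

**Theorem 3 (instance law; SC, Theorems 6 and 4D).** Let $\Delta_0$ be a base.

**(a)** If $\lambda<1$, then $Q\ge vL^dJ/B_{d,\lambda}$.

**(b)** On any contrast, the tree halts within $HK$ selections and spends at most $T_{\max}=HN_*$. On an event of probability at least $1-\alpha$, no candidate receives a wrong decisive report, every candidate with $|M-\tau|\ge\gamma$ is resolved, and a candidate with contrast $\Delta_0$ has

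$$T\le\ell\Big(A_dL^dJ+\frac{36}{m(0)^2}\Big)+n_0H. \tag{1}$$

Consequently $\mathbb E_0T$ is at most the right side of (1) plus $\alpha T_{\max}$.

**(c)** Every cap has $\kappa_z\ge h_z^2/2$ and $\{x\in\mathcal Z:\|x-z\|<h_z/(2L)\}\subseteq S_z$. Moreover,

$$Q\le2(3/2)^{d+2}\max\{2L,1\}^dJ.$$

**(d)** Suppose $\lambda<1$, $L>\gamma/4$, and $\max\{n_0,\alpha N_*\}\le C\gamma^d\ell/2^{2d+2}$ for some $C>0$. Then

$$\mathbb E_0T\le\big((A_d+C)B_{d,\lambda}+144\big)\,\ell\,Q/v .$$

*Proof.* **Caps and their supports.** By definition,

$$|\Delta^{(z)}(x)-\Delta_0(x)|=\big(\tau+\gamma-s_z\Delta_0(x)-L\|x-z\|\big)_+ .$$

The quantity $\tau+\gamma-s_z\Delta_0(x)$ is within $\lambda L\|x-z\|$ of $h_z$. Therefore

$$\big(h_z-2L\|x-z\|\big)_+\le|\Delta^{(z)}(x)-\Delta_0(x)|\le\big(h_z-(1-\lambda)L\|x-z\|\big)_+ . \tag{2}$$

In particular, the largest difference is $h_z$, attained at $x=z$. Pinsker's inequality and the $\chi^2$ bound state that

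$$\frac{(a-b)^2}2\le\mathrm{kl}\Big(\tfrac{1+a}2\,\Big\|\,\tfrac{1+b}2\Big)\le\frac{(a-b)^2}{1-b^2}\qquad(|a|,|b|<1).$$

Since $|\Delta^{(z)}|\le\tau+\gamma$, we obtain

$$h_z^2/2\le\kappa_z\le h_z^2/v. \tag{3}$$

**Part (a): a smallest-first packing.** Put $\beta=(1-\lambda)L$. By (2), $S_z$ lies in the open ball $V_z\subset\mathbb R^d$ with centre $z$ and radius $h_z/\beta$.

Choose $z_1,z_2,\dots$ in turn, with $z_j$ minimizing $h$ among the points of $\mathcal Z$ whose balls miss all earlier chosen balls. The eligible points form a compact set, so a minimizer exists as long as any remain. The centres are at least $4\gamma/\beta$ apart, so the process ends with a finite cap packing.

Given $x\in\mathcal Z$, let $V_{z_j}$ be the first chosen ball that meets $V_x$. The point $x$ was eligible at step $j$. Hence $h_x\ge h_{z_j}$ and $\beta\|x-z_j\|<h_x+h_{z_j}\le2h_x$, which gives

$$m(x)\ge h_x/2\ge\max\{h_{z_j}/2,\ \beta\|x-z_j\|/4\}. \tag{4}$$

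For $a,b>0$, radial integration gives

$$\int_{\mathbb R^d}\frac{dy}{\max\{a,b\|y\|\}^{d+2}}=\int_0^\infty\frac{d\,2^ds^{d-1}}{\max\{a,bs\}^{d+2}}\,ds=\Big(1+\frac d2\Big)\Big(\frac2b\Big)^da^{-2}.$$

Apply this with $a=h_{z_j}/2$ and $b=\beta/4$, and sum over $j$. By (4) and (3),

$$J\le(2d+4)(8/\beta)^d\sum_jh_{z_j}^{-2}\le B_{d,\lambda}L^{-d}\,Q/v.$$

**Part (b): one inequality for selected cells.**

*Halting and validity.* A cell is selected for at most $K-1$ doublings and then at most one split or freeze. This gives the bounds $HK$ and $T_{\max}$.

The successive centred observations at a cell, padded with zeros after the last one, are martingale differences. Apply Azuma–Hoeffding to each of the $pHK$ triples of candidate, cell and sample size. With probability at least $1-\alpha$, every computed mean satisfies $|\bar Y_I-\Delta(z_I)|\le r_I$. Work on this event. Then $|\bar Y_I|-r_I\le M$ and $U(I)\ge\sup_I|\Delta|$. The active and pruned cells cover $\mathcal Z$, so decisive reports are correct.

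*The selection inequality.* Write $m=\tau-|\Delta|$ also for contrasts that are not bases. A selected cell has just survived the check, so $|\bar Y_I|-r_I\le\tau<U(I)\le|\bar Y_I|+r_I+t_I$. Hence

$$-2r_I\le m(z_I)<2r_I+t_I. \tag{5}$$

*Resolution.* A cell being frozen has $r_I\le\gamma/4$. It also has $t_I\le\gamma/4$, since otherwise it would be split. By (5), $m<3\gamma/4$ at its centre and $m\ge-3\gamma/4$ throughout it. If the run ends UNRESOLVED, some cell is frozen, and every point lies in a frozen or pruned cell. Thus $|M-\tau|=|\min m|\le3\gamma/4<\gamma$.

*Spend at one cell.* Now let $\Delta=\Delta_0$. A cell is doubled only when $r_I>t_I$. For a non-leaf this is the rule, and for a leaf it follows from $4t_I\le\gamma\le m(z_I)<2r_I+t_I$. By (5), a doubling therefore also has $r_I>m(z_I)/3$. The count after that doubling is $4\ell/r_I^2$. So every cell ends with

$$N_I\le n_0+\min\Big\{\frac{4\ell}{t_I^2},\ \frac{36\ell}{m(z_I)^2}\Big\}. \tag{6}$$

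*Total spend.* Give each non-root cell created in the run the weight $t_I^{-2}$. Let $W$ be the total weight, and $W_0$ the part carried by cells that were never split. The children of a cell together weigh $2^{d+2}$ times as much as that cell. Hence $W-W_0\le2^{-(d+2)}W$.

A cell $P$ is split only when $r_P\le t_P$. By (5), $m<4t_P$ throughout $P$, so $m<8t_I$ throughout each child $I$. Therefore

$$\mu(I)\ge(2t_I/L)^d(8t_I)^{-(d+2)}=\frac{t_I^{-2}}{2^{2d+6}L^d}.$$

The unsplit cells have disjoint interiors, so $W_0\le2^{2d+6}L^dJ$. It follows that

$$4W\le\frac{4W_0}{1-2^{-(d+2)}}\le A_dL^dJ.$$

Summing (6), with the second bound at the root and the first elsewhere, proves (1).

**Part (c): disjoint supports.** The first two claims are contained in (3) and (2). Put $\Lambda=\max\{2L,1\}$. The set $\{x\in\mathcal Z:\|x-z\|<h_z/\Lambda\}$ lies in $S_z$, and $m\le3h_z/2$ on it. Its volume is at least $(h_z/\Lambda)^d$, because $h_z/\Lambda\le1$. Thus

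$$\kappa_z^{-1}\le2h_z^{-2}\le2(3/2)^{d+2}\Lambda^d\mu(S_z).$$

Sum over any cap packing.

**Part (d): substitution.** We have $H\le2\cdot2^{dD}\le2(8L/\gamma)^d$ and $J\ge2^d$. The schedule condition gives

$$n_0H+\alpha T_{\max}\le2^dC\ell L^d\le C\ell L^dJ.$$

By (b), $\mathbb E_0T\le\ell\big((A_d+C)L^dJ+36/m(0)^2\big)$. Part (a) bounds $L^dJ$. The single cap at the origin gives $Q\ge v/h_0^2\ge v/(4m(0)^2)$, which bounds the last term. □

**Recovery of the original statements.** SC's condition (C3) is $\lambda=1/16$, for which

$$B_{d,1/16}=(2d+4)(128/15)^d\le9\cdot2^{5d}.$$

Its condition (C4) places all caps in $[-(1-c),1-c]$, so $v\ge c(2-c)$. This gives its Theorem 6(a) and, through (3), the divergence bound in its Theorem 4C. Its tree constant is

$$C_d=A_d+2^{d+6}+2^{3d+8},$$

so (1) implies its Theorem 6(b). Part (c) is identical to its Theorem 6(c).

The schedule condition (C5$_d$), as used in SC's Appendix R, is ours with $C=C_d$. Then

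$$(A_d+C_d)B_{d,1/16}\le18\cdot32^dC_d=576\cdot32^{d-1}C_d,$$

which gives its Theorem 6(d). If $\alpha<1/6$, Theorem 2 applies to the tree under the binary oracle with $\epsilon=3\alpha$ and supplies the matching lower bound.

Theorem 4D of SC is the case $d=1$. For its single-leaf case $L\le\gamma/4$, Eq. (6) gives $T\le n_0+36\ell/m(0)^2\le n_0+144\ell Q/v$. The corresponding constants in SC are 64 and 256.

## 4 SCOPE AND CONCLUSION

The two substantial parts of the instance law reduce to the greedy bound (4) and the selection inequality (5). The terms $2^{d+6}$ and $2^{3d+8}$ of $C_d$ came from SC's separate estimates for the root and the leaves, and they disappear with those estimates. At $d=1$, the tree constant falls from about 3,300 to $8192/7<1171$, and the packing denominator falls from 288 to 51.2. The proof never uses the preference for the largest $U(I)$, so it covers every selection order.

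We do not claim that the constants are optimal. The hypothesis $\lambda<1$ in part (a) cannot be dropped when $d\ge2$ (Appendix B). As in SC, every guarantee requires a valid known $L$ and fresh observations.

## APPENDIX

## A PROOF OF THEOREM 2

Assume $\mathbb E_0T<\infty$, since otherwise there is nothing to prove. Let $P_0$ and $P_z$ be the laws of the stopped transcript under $\Delta_0$ and $\Delta^{(z)}$. For the event $E$ of reporting INSENSITIVE, the error criterion gives $P_0(E^c)+P_z(E)\le\epsilon$.

The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any two laws and any event (Lattimore & Szepesvári, 2020, Theorem 14.2). Hence $\mathrm{KL}(P_0\|P_z)\ge\log(1/(2\epsilon))$.

The log-likelihood ratio has bounded increments, because $\tau+\gamma<1$. Under $P_0$, an increment has conditional mean at most $\kappa_z$ for a query in $S_z$, and it vanishes for any other query. Optional stopping gives

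$$\mathrm{KL}(P_0\|P_z)\le\kappa_z\,\mathbb E_0N(S_z),$$

where $N(S_z)$ counts the observations taken in $S_z$. Divide by $\kappa_z$, sum over a cap packing, and use $\sum_zN(S_z)\le T$. □

## B WHY FULL SLOPE IS EXCLUDED FROM PART (a)

Analogous failures at full slope are known for certified maximization (Bachoc et al., 2021; Zhao, 2026). Here is an example for $Q$.

Fix $d\ge2$ and $L\le\tau/2$. For small $\gamma<L$, take the positive base $\Delta_0(x)=\tau-\gamma-L|x_1|$. Every $z\in\mathcal Z$ is within distance 1 of one of the two points $(\pm1,0,\dots,0)$. At that point the cap at $z$ exceeds the base by at least $2\gamma$. A packing therefore has at most two caps, and (3) gives $Q\le\gamma^{-2}$.

On the slab $|x_1|\le\gamma/L$ we have $m\le2\gamma$, so $J\ge\gamma^{-(d+1)}/(4L)$. Thus $Q/J\le4L\gamma^{d-1}\to0$ as $\gamma\to0$, while $v\to1-\tau^2>0$. No finite constant can make part (a) hold at $\lambda=1$. □
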